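\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ARI}{\operatorname{ARI}}
\newcommand{\Pur}{\operatorname{Pur}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Blind}{\mathrm{Blind}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bP}{\bm{P}}

\title{Oblique clustering trees on randomly oriented low-rank regimes:\\ sharp limits to regime recovery}
\author{Claude}
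\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Twoblock clustering trees were recently proposed for recovering piecewise linear regimes. They were evaluated on a mixture in which each regime is a Gaussian cloud around a randomly placed, randomly oriented flat. This paper determines how well \emph{any} tree with hyperplane cuts can do on that mixture, even one that knows the true parameters. There are $K$ equally weighted regimes of rank $r$ in $\R^p$, with $r<p$ fixed, and all scores are population values. For $p>2r$ and noise level $\sigma\le K^{-1/p}$, the best adjusted Rand index has expectation of exact order $K^{-r/p}$. Up to a factor $1+o(1)$ as $K\to\infty$, this value is attained by a tree that is fixed before the regimes are drawn. For $\sigma\le K^{-1/(p-r)}$, the best majority-vote accuracy with $L$ leaves has expectation of exact order $\min\{L/K,\ (L^{p-r}/K^p)^{1/(p+1)},\ 1\}$. Both upper bounds hold for every $0<\sigma\le1$, although the regimes become perfectly separable as $\sigma\to0$. The proofs rest on a covering lemma: in any hierarchy of hyperplane cuts of the unit cube, the cells of volume at most $v$ fit inside $O(1/v)$ ellipsoids of volume $O(v)$.

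\medskip\noindent\textbf{Mathematics Subject Classification (2020):} 62H30, 60D05, 52C17, 68U05
\end{abstract}

% =====================================================================
\section{Introduction}\label{sec:intro}

A process that runs in several operating modes often varies along only a few directions within each mode, and these directions change from one mode to the next. The data then consist of thin clouds with different orientations. An analyst would like a short sequence of explicit tests that assigns each row to its mode, so that a separate linear model can be read off for each.

Trees with oblique cuts are a natural tool for this task. The PLS-Trees of \citet{ETW} cut along a latent score, and \citet{BD} search for hyperplane cuts by global optimization. Recently, \citet{Ser} introduced twoblock clustering trees, whose cuts follow a direction of large coskewness. In a simulation with four rank-two regimes in ten dimensions, the adjusted Rand index (ARI) between leaves and regimes rises from about $0.4$ for covariance splits to about $0.6$ for coskewness splits. That paper ascribes the remaining gap to greedy cuts on a single score and to sampling noise. It leaves open how much of the gap a better tree could close, and what happens when there are more regimes.

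Two lines of earlier work bear on this question. Explainable clustering compares the cost of a tree with that of a reference clustering, in the worst case \citep{DFMR} or under a mixture model \citep{FZG}. Those bounds concern axis-parallel cuts. Computational geometry studies trees of hyperplane cuts as binary space partitions \citep{PY,Toth}. The closest result there is due to \citet{DMS}: for $K$ disjoint axis-parallel $r$-dimensional rectangles in $\R^p$ with $p>2r$, the worst-case partition size has order $K^{p/(p-r)}$. A related question is how many objects can be cut out intact \citep{PT,BKKK}. These results concern worst-case configurations and exact separation. A statistical score is harder to bound, since a tree may ignore most regimes and collect partial credit from a few well-placed leaves.

The present paper bounds such scores for the generator of \citet{Ser}, over all oblique trees at once. First, for $p>2r$ and small noise, the best ARI has exact order $K^{-r/p}$, and knowledge of the regimes does not improve even its leading constant. Secondly, again for small noise, the majority-vote accuracy is determined up to constant factors for every number of leaves. The exponent $p/(p-r)$ of \citet{DMS} turns out to govern typical configurations, arbitrary cuts and any fixed level of accuracy. Thirdly, exact recovery in the small-noise limit is possible if and only if $Kr<p$. The main tool extends the economic cap covering of \citet{ELR} and \citet{BL} from the caps of one convex body to all cells of a tree. No earlier version of this extension or of the two rates is known to the author.

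Section~\ref{sec:model} recalls the model and Section~\ref{sec:limits} states the limits to recovery. Section~\ref{sec:cover} presents the geometric tools and Section~\ref{sec:discussion} discusses the consequences. All proofs are in Appendix~\ref{app}.

% =====================================================================
\section{The regime model and its scores}\label{sec:model}

Fix integers $1\le r<p$ and a scale $s>0$. For $k=1,\dots,K$, draw independently a centre $\bc_k\sim N(\bm0,s^2\bm I_p)$ and a $p\times r$ matrix $\bP_k$ with orthonormal columns and uniformly distributed column space $V_k$. A row belongs to each regime with probability $1/K$. The predictors of regime $k$ follow
\begin{equation}\label{eq:model}
\mu_k=N\bigl(\bc_k,\ \bP_k\bP_k^\top+\sigma^2\bm I_p\bigr),\qquad 0<\sigma\le1,
\end{equation}
so they scatter around the flat $F_k=\bc_k+V_k$. This is the predictor block of \citet[Section~6]{Ser}, where $(K,p,r)=(4,10,2)$. Expectations refer to the draw of the regimes. Write $\hat\mu=K^{-1}\sum_k\mu_k$ and $\bar\mu=\E\mu_1$.

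A \emph{tree} $\T$ is a finite binary tree whose internal nodes test $\bw^\top\bx<\tau$, with arbitrary $\bw\neq\bm0$ and $\tau$. Its leaves $\ell$ are identified with their convex regions. Twoblock trees are of this form, since per-node centring and scaling are affine. Responses influence which tree is fitted but not how it routes a row, so they play no part in a bound over all trees.

Two rows of the same regime share a leaf with probability $W$, and two unrelated rows do so with probability $H$, where
\[
W=\frac1K\sum_{k}\sum_\ell\mu_k(\ell)^2,\qquad H=\sum_\ell\hat\mu(\ell)^2 .
\]
On an independent test sample of growing size, the index of \citet{HA} between leaves and regimes converges, for $K\ge2$, to
\begin{equation}\label{eq:ari}
\ARI(\T)=\frac{W/K-H/K}{(1/K+H)/2-H/K}=\frac{2(W-H)}{1+(K-2)H}.
\end{equation}
A more lenient score is the \emph{purity}, the accuracy obtained by labelling every leaf with its most frequent regime:
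\[
\Pur(\T)=\frac1K\sum_\ell\max_k\mu_k(\ell).
\]

Throughout, $c$ and $C$ are positive constants that may change between occurrences. Unless stated otherwise they depend only on $(p,r,s)$. They never depend on $K$, $\sigma$ or the tree.

% =====================================================================
\section{Limits to regime recovery}\label{sec:limits}

\subsection{Why the number of regimes matters}

At low noise the regimes are easy to tell apart by a rule that is not a tree.

\begin{proposition}[separability]\label{prop:sep}
Assigning each row to the nearest flat has expected error at most $CK\sigma^{p-r}$. If $K^{3/2}\sigma^{p-r}\to0$, the ARI of this partition tends to one in probability.
\end{proposition}

A tree can match this performance only when there are few regimes.

\begin{proposition}[exact recovery]\label{prop:exact}
Fix $K\ge2$. The following holds almost surely. If $Kr<p$, a tree with $K$ leaves and depth $\lceil\log_2K\rceil$, which uses the same score at every node, has $\ARI\to1$ as $\sigma\to0$. If $Kr\ge p$, then $\sup_{\sigma}\sup_\T\ARI(\T)<1$.
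\end{proposition}

A rough count suggests what happens for large $K$. A cube of side $h$ is crossed by about $Kh^{p-r}$ flats, each contributing mass about $h^r$. A grid therefore has $W\approx h^r$ and $H\approx h^p$. Its ARI is largest at $h\approx K^{-1/p}$, whereas its cells become pure only at $h\approx K^{-1/(p-r)}$. A fitted tree has far more freedom: it can peel off thin, tilted leaves one at a time, each tailored to one regime. The next two results show how little this freedom is worth.

\subsection{The adjusted Rand index}

Define
\[
\Opt_K=\E\sup_\T\ARI(\T),\qquad \Blind_K=\sup_\T\E\ARI(\T).
\]
In $\Opt_K$ the tree is chosen with full knowledge of the regimes, so this quantity bounds every fitting procedure at every training sample size. In $\Blind_K$ the tree may depend only on $(K,p,r,s,\sigma)$.

\begin{theorem}[optimal ARI]\label{thm:ari}
Let $p>2r$. Uniformly in $0<\sigma\le1$,
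\[
\Opt_K\le CK^{-r/p}\qquad\text{and}\qquad \Opt_K-\Blind_K=o(K^{-r/p})\quad(K\to\infty).
\]
If $\sigma\le K^{-1/p}$ and $K$ is large, a fixed axis-parallel tree with $O(K)$ leaves has $\E\ARI\ge cK^{-r/p}$. In this range of $\sigma$, therefore, $\Opt_K\asymp K^{-r/p}$ and $\Opt_K/\Blind_K\to1$.
\end{theorem}

Two features deserve comment. First, the depth and the number of leaves are unrestricted, and the upper bound does not weaken as the noise vanishes. The best tree can thus have an ARI near zero on data for which Proposition~\ref{prop:sep} gives an ARI near one.

Second, the convexity of the leaves is not the obstacle. For $p>2r$ the flats are almost surely pairwise disjoint. For small $\sigma$ there are then $K$ disjoint convex sets, each holding almost all of one regime. The loss comes from having to produce the leaves by successive cuts.

\subsection{Purity and the number of leaves}

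Purity can always be raised by adding leaves, so the relevant question is how many are needed. Let $\Pur^*(L)$ be the supremum of $\Pur(\T)$ over trees with at most $L$ leaves, and put
\[
\phi(K,L)=\min\Bigl\{\frac LK,\ \Bigl(\frac{L^{p-r}}{K^p}\Bigr)^{1/(p+1)},\ 1\Bigr\}.
\]

\begin{theorem}[optimal purity]\label{thm:pur}
Let $1\le r<p$. For all $K,L\ge1$ and $0<\sigma\le1$,
\[
\E\Pur^*(L)\le C\,\phi(K,L).
\]
If $\sigma\le K^{-1/(p-r)}$, a fixed axis-parallel grid with at most $L$ cells has $\E\Pur\ge c\,\phi(K,L)$. If $\sigma K^{1/(p-r)}\to0$ and $L/K^{p/(p-r)}\to\infty$, then $\E\Pur^*(L)\to1$.
\end{theorem}

The three terms of $\phi$ take over from one another at $L=K^{1/(r+1)}$ and $L=K^{p/(p-r)}$. With one leaf per regime and small noise, the best purity has order $K^{-r/(p+1)}$. Any fixed positive purity requires order $K^{p/(p-r)}$ leaves, and hence depth at least $\frac{p}{p-r}\log_2K-O(1)$.

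\begin{remark}[shape of the leaves]
Below the threshold $K^{p/(p-r)}$, the grid in Theorem~\ref{thm:pur} consists of plates with $r$ long and $p-r$ short sides. The proportions are chosen so that about one of the $K$ flats happens to run along each plate.
\end{remark}

% =====================================================================
\section{A covering lemma for trees}\label{sec:cover}

\subsection{Small cells}

Write $|A|$ for volume. Given a convex body $Q$, the \emph{cell} of a node is the closure of its region intersected with $Q$. Cells of volume zero are ignored. Put $\beta=2p^2+2p+1$.

\begin{lemma}[covering]\label{lem:cover}
Let $Q\subset\R^p$ be a convex body and $0<v<|Q|$. For every tree there are at most $(2p)^p|Q|/v$ ellipsoids of volume $\beta^pv$ such that each cell of volume at most $v$ is contained in one of them.
\end{lemma}

The tree may have any number of small cells, and they may be arbitrarily thin. Each is contained whole in a single ellipsoid. The proof adapts the Macbeath-region argument of \citet{ELR} and \citet{BL}; see \citet{Pafis} for a recent extension of that argument to log-concave measures. The additional observation is that two overlapping cells of a tree are nested. If caps are selected from the root downward, the argument therefore applies even though they are caps of different bodies.

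\subsection{Large pieces}

From now on $Q$ is a cube of side at least one. Constants may depend on its side but not on its position. With $a=s^2+\sigma^2$, let
\[
\gamma(\bx)=e^{-\|\bx\|^2/(2a+2)},\qquad \rho=\rho_Q=\sup_Q\gamma,\qquad N=K\rho,\qquad \nu_k(A)=\mu_k(A\cap Q).
\]
The number $N$ is the effective number of regimes in $Q$. For every $\eta>0$, the sum $\sum_Q\rho_Q^\eta$ over the unit lattice cubes converges, uniformly in $\sigma$.

\begin{lemma}[moments]\label{lem:mom}
Let $A\subset Q$ be a Borel set that is contained in a convex set of volume at most $v$. For $1\le m\le p+1$ and $\epsilon>0$,
\[
\E\nu_1(A)^m\le C\rho\,|A|\,v^{(m-1)r/p},\qquad \bar\mu(A)\ge c_\epsilon\,\rho^{1+\epsilon}|A| .
\]
\end{lemma}

The upper bound does not depend on the shape of the convex set. By the case $m=p+1$, a fixed convex set of volume $v$ receives mass more than
\[
\theta(v)=(Nv^{r+1})^{1/(p+1)}
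\]
from only $O(1)$ regimes on average. Call $\nu_k(\ell)$ a \emph{piece}. The total mass of the pieces that are too large for their leaves is at most
\[
\mathcal M(v)=\sup_\T\ \sum_{\ell:\,|\ell\cap Q|\le v}\ \sum_k\nu_k(\ell)\,\mathbf 1\{\nu_k(\ell)>\theta(v)\}.
\]

\begin{proposition}[large pieces]\label{prop:large}
For $0<v\le|Q|$, $\ \E\mathcal M(v)\le C\,\theta(v)/v$.
\end{proposition}

Thus the best tree collects no more, in order of magnitude, than one piece of size $\theta(v)$ per volume $v$. A union bound over ellipsoids would lose a logarithm here. The proof avoids this loss by combining a union bound over connected sets, as for greedy lattice animals \citep{CGGK}, with the second-moment method for percolation on trees \citep{Lyons}.

% =====================================================================
\section{Discussion and outlook}\label{sec:discussion}

For the dimensions $p=10$ and $r=2$ used by \citet{Ser}, the results read as follows. Four is the largest number of regimes that a tree can recover exactly as the noise vanishes, and depth two with a single score then suffices. In that limit, any gap at $K=4$ is due to the fitting procedure. From five regimes onward, a gap is forced on every tree. As $K$ grows and the noise is small, the best ARI decays like $K^{-1/5}$, the best purity with $K$ leaves decays like $K^{-2/11}$, and constant purity costs order $K^{5/4}$ leaves. No choice of split objective, including the cokurtosis extension suggested in that paper, can improve these rates.

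Theorem~\ref{thm:ari} also has a consequence for benchmarking. With many regimes of this type, the raw-leaf ARI cannot reward a tree, to leading order, for having learnt anything about them. An improvement has to come from outside the class of hyperplane trees, for instance from merging leaves or from routing by distances to flats.

The results have several limitations. The constants may grow quickly with $p$, so the two theorems give no useful numerical bound at small $K$. The scores are population values, and neither in-sample agreement nor predictive $R^2$ is addressed. The matching constructions require small noise. The leading constant in Theorem~\ref{thm:ari} and the optimal ARI for $p\le2r$ remain open.

% =====================================================================
\appendix
\section{Proofs}\label{app}

For an ellipsoid $E$, the dilate $tE$ is taken about its centre, and $E^0$ is the translate of $E$ centred at the origin. By the theorem of \citet{John}, every convex body $A\subset\R^p$ contains an ellipsoid $J$ with $A\subset pJ$. Dilation is monotone:
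\begin{equation}\label{eq:dil}
E'\subset E,\ t\ge1\quad\Longrightarrow\quad tE'\subset tE .
\end{equation}
Indeed, let $E$ be centred at the origin and $E'$ at $o$. For $y\in E'^0$, the point $o+ty=\frac{t+1}2(o+y)-\frac{t-1}2(o-y)$ lies in $tE$.

Since $\sigma>0$, cell boundaries carry no mass. Suprema over trees range over countably many finite-dimensional families, and are thus universally measurable.

\subsection{Separability and exact recovery}

Equation~\eqref{eq:ari} gives
\begin{equation}\label{eq:gap}
1-\ARI=\frac{(1-W)+(KH-W)}{1+(K-2)H},
\end{equation}
where both brackets in the numerator are nonnegative.

\paragraph{Proof of Proposition~\ref{prop:sep}.}
Given $V_k$, the projection of $\bc_k$ on $V_k^\perp$ has a bounded density. Hence, for every fixed $\bx$,
\begin{equation}\label{eq:near}
\Prob\{\dist(\bx,F_k)\le t\}\le Ct^{p-r}.
\end{equation}
A row lies at distance $\sigma\chi_{p-r}$ from its own flat and is independent of the other flats. A union bound shows that the error rate $e$ satisfies $\E e\le CK\sigma^{p-r}$.

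For this partition $W\ge(1-e)^2$. Its vector of cell masses is within $2e$ of the uniform vector in $\ell_1$, so $\sqrt{KH}\le1+2\sqrt K e$. The second claim now follows from \eqref{eq:gap}. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:exact}.}
If $Kr<p$, choose a unit vector $\bw$ orthogonal to all $V_k$, as a function of the $V_k$ alone. The numbers $\bw^\top\bc_k$ are almost surely distinct. In regime $k$ the score $\bw^\top\bx$ is $N(\bw^\top\bc_k,\sigma^2)$. Cutting at the midpoints between consecutive values, in balanced order, gives the required tree.

Now let $Kr\ge p$. The smallest eigenvalue $\lambda$ of $\sum_k\bP_k\bP_k^\top$ is almost surely positive. Suppose that $\ARI(\T)\ge1-\eta$, with $\eta$ small in terms of $K$. Both brackets in \eqref{eq:gap} are then at most $K\eta$. By the first, every regime has a leaf $\ell_k$ with $\mu_k(\ell_k)\ge1-K^2\eta$. By the second, these leaves are distinct.

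Let $\bw^\top\bx=\tau$, with $\|\bw\|=1$, be the cut at the deepest common ancestor of the $\ell_k$. Let $z_\eta>0$ be the standard normal quantile of order $1-K^2\eta$. Each $\bc_k$ lies on the same side as $\ell_k$, and $|\bw^\top\bc_k-\tau|\ge z_\eta\|\bP_k^\top\bw\|$. Both sides contain a centre, so $|\bw^\top\bc_k-\tau|\le\Delta=\max_{i,j}\|\bc_i-\bc_j\|$. Therefore $\lambda\le K\Delta^2/z_\eta^2$. This bounds $\eta$ away from zero, independently of $\sigma$ and $\T$. \hfill$\square$

\subsection{Covering and moments}

\paragraph{Proof of Lemma~\ref{lem:cover}.}
Call a cell $A$ \emph{$v$-critical} if $|A|\le v<|A^\uparrow|$, where $A^\uparrow$ is the cell of its parent. Every cell of volume at most $v$ lies in a $v$-critical one. Such a cell is the intersection of $A^\uparrow$ with a half-space. Translate the boundary of the half-space until the larger half-space $S_A$ gives a cap $\hat A=A^\uparrow\cap S_A\supset A$ of volume exactly $v$. Choose an ellipsoid with $J_A\subset\hat A\subset pJ_A$.

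List the critical cells by nondecreasing depth. Select $A$ if $\frac12J_A$ is disjoint from $\frac12J_{A''}$ for every previously selected $A''$. These disjoint sets lie in $Q$ and have volume at least $(2p)^{-p}v$, so at most $(2p)^p|Q|/v$ cells are selected.

Suppose that $A'$ is not selected. Then some previously selected $A$ has a point $z\in\frac12J_A\cap\frac12J_{A'}$. This point is interior to both parent cells, so one of the two parents is an ancestor of the other, or they coincide. By the ordering, $A'^\uparrow\subset A^\uparrow$.

Let $y\in\frac12J_{A'}^0$. Both points $z\pm y$ lie in $J_{A'}\subset A^\uparrow$. Since $z\in S_A$, at least one of them lies in $S_A$, and hence in $\hat A\subset pJ_A$. As $z\in\frac12J_A$, it follows that $y\in(p+\frac12)J_A^0$. Thus $J_{A'}^0\subset(2p+1)J_A^0$, and
\[
\hat A'\subset z+(p+\tfrac12)J_{A'}^0\subset\bigl[\tfrac12+(p+\tfrac12)(2p+1)\bigr]J_A=\beta J_A .
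\]
For each selected $A$, let $G_A$ be the dilate of $J_A$ with volume $\beta^pv$. Since $p^{-p}v\le|J_A|\le v$,
\begin{equation}\label{eq:G}
\beta J_A\subset G_A\subset p\beta J_A .
\end{equation}
Every critical cell, together with its cap, therefore lies in some $G_A$. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:mom}.}
Drop the index of the regime. Write a row as $\bc+\sigma\bm e+\bP\bm z$, with $\bm e$ and $\bm z$ standard Gaussian. Let $\mu^\circ$ be its law given $(\bc,\bP,\bm e)$. By Jensen's inequality, $\E\mu(A)^m\le\E\mu^\circ(A)^m$.

Enclose $A$ in an ellipsoid $E$ of volume at most $p^pv$. The measure $\mu^\circ$ lives on a translate of $V$, where its density is at most one. Central sections of an ellipsoid are the largest, so $\mu^\circ(A)\le\vol_r(E^0\cap V)$. Moreover, $\E[\mu^\circ\mid\bP]=N(\bm0,a\bm I+\bP\bP^\top)$ has density
\begin{equation}\label{eq:dens}
c_a\,\gamma(\bx)\exp\Bigl(-\frac{\dist(\bx,V)^2}{2a(a+1)}\Bigr),
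\end{equation}
where $c\le c_a\le C$. Consequently
\[
\E\mu^\circ(A)^m\le C\rho|A|\ \E\vol_r(E^0\cap V)^{m-1}.
\]
The formula of \citet{FT} states that $\E\vol_r(E^0\cap V)^p=c_{p,r}|E|^r$ for every ellipsoid $E$ and a uniform $r$-dimensional subspace $V$; see also \citet[(1.11)]{DPP}. Since $m-1\le p$, Jensen's inequality gives the first claim.

The event $\dist(\bx,V)\le1$ has probability at least $c(1+\|\bx\|)^{-p}$, and $\gamma(\bx)\ge\rho e^{-C(1+\|\bx\|)}$ on $Q$. By \eqref{eq:dens}, the density of $\bar\mu$ on $Q$ is at least $\rho e^{-C'(1+\|\bx\|)}$. This is at least $c_\epsilon\rho^{1+\epsilon}$, because $\rho$ has Gaussian decay. \hfill$\square$

\subsection{Large pieces}

The coverings at different volumes can be placed inside one deterministic structure. Put $D=2p\beta$. For $\Lambda\ge2$, let $v_i=\Lambda^{-i}|Q|$.

\begin{lemma}[scaffold]\label{lem:scaf}
There is an infinite rooted tree $\mathbb S$ of ellipsoids, depending only on $Q$ and $\Lambda$, in which every node has $b=b(p,\Lambda)$ children, with the following properties.
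\begin{enumerate}
\item[(i)] The root contains $Q$. Nodes at level $i$ have volume $(2\beta)^pv_i$. Every child lies in the $D$-dilate of its parent.
\item[(ii)] For every tree $\T$ and every $j\ge0$, there is a rooted subtree of $\mathbb S$ with levels $0,\dots,j$ and at most $(2p)^p\Lambda^i$ nodes at level $i$, such that each cell of $\T$ of volume at most $v_j$ lies in one of its level-$j$ nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbb B$ be the unit ball. The ellipsoids in $p\beta\mathbb B$ of volume $|\mathbb B|/(2^p\Lambda)$ form a compact family, and each lies in the interior of its double. Hence there is a finite set $\mathcal F$ of such doubles such that every member of the family lies in a member of $\mathcal F$. The members of $\mathcal F$ have volume $|\mathbb B|/\Lambda$ and lie in $D\mathbb B$.

Let $G_0\supset Q$ be the ball concentric with $Q$ of volume $\beta^p|Q|$, and take $2G_0$ as the root. The children of a node $E$ are the images of the members of $\mathcal F$ under a fixed affine map of $\mathbb B$ onto $E$. This gives (i).

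For (ii), run the selection of Lemma~\ref{lem:cover} at each of the volumes $v_1,\dots,v_j$. Call the resulting $G_A$ the covering ellipsoids of levels $1,\dots,j$, with $G_0$ at level zero. Let $A$ be selected at level $i+1$. We claim that $\hat A$ lies in a covering ellipsoid $G^*$ of level $i$. This is clear for $i=0$. For $i\ge1$ there are two cases. If $|A^\uparrow|\le v_i$, then $A^\uparrow$, which contains $\hat A$, lies in a $v_i$-critical cell. Otherwise $A$ is itself $v_i$-critical, and its cap of volume $v_{i+1}$ lies in its cap of volume $v_i$. In both cases the claim follows from the last line of the proof of Lemma~\ref{lem:cover}. By \eqref{eq:dil} and \eqref{eq:G}, $G_A\subset p\beta G^*$.

Suppose inductively that $G^*$ has been assigned a level-$i$ node $E^*\supset G^*$ of $\mathbb S$. Then $G_A\subset p\beta E^*$ and $|G_A|=|E^*|/(2^p\Lambda)$. So $G_A$ lies in a child of $E^*$, which we assign to it. The assigned nodes form the required subtree.
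\end{proof}

\paragraph{Proof of Proposition~\ref{prop:large}.}
Fix a constant $\Lambda$ with $\Lambda^{(p-r)/(p+1)}\ge4D^p$. Choose $j$ with $v_{j+1}<v\le v_j$, and put $\theta_i=\theta(v_{i+1})$.

\emph{Step 1: few regimes are heavy.} Call regime $k$ \emph{heavy} at a level-$i$ node $E$ of $\mathbb S$ if
\[
\nu_k(D^mE)>D^{pm}\theta_i\quad\text{for some integer }m\ge0 .
\]
By Lemma~\ref{lem:mom} and Markov's inequality, this has probability at most
\[
\sum_{m\ge0}\frac{C\rho\,(D^{pm}v_i)^{r+1}}{D^{pm(p+1)}\,K\rho\,v_{i+1}^{r+1}}\le\frac CK .
\]
For a finite rooted subtree $\mathcal A$ of $\mathbb S$, let $X(\mathcal A)$ count the regimes that are heavy at one or more of its nodes. If $\mathcal A$ has $n$ nodes, $X(\mathcal A)$ is binomial with mean at most $Cn$. So $\E e^{X(\mathcal A)}\le e^{2Cn}$. There are at most $2^{bn}$ such subtrees. Hence $Y=\sup_{\mathcal A}X(\mathcal A)/\#\mathcal A$ satisfies
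\[
\Prob(Y>t)\le\sum_{n\ge1}(2^be^{2C-t})^n,
\]
and $\E Y\le C$.

The regimes that are heavy at the root are those with $\nu_k(Q)>\theta_0$. Their expected total mass in $Q$ is at most $CN\theta_0^{-p}\le C\theta_0$. This is at most $C\theta(v)/v$, since $\theta(v)/v$ is decreasing. These regimes are discarded in what follows.

\emph{Step 2: placing the pieces.} Condition on the regimes, fix $\T$, and take the subtree of Lemma~\ref{lem:scaf}(ii). Assign each leaf with $0<|\ell\cap Q|\le v$ to a level-$j$ node that contains its cell. If $\nu_k(\ell)>\theta(v)$, then $k$ is heavy at this node, because $\theta(v)\ge\theta_j$. Place the mass $\nu_k(\ell)$ at the \emph{first} node at which $k$ is heavy on the path from the root to this node.

Let $\omega_k(E)$ be the mass of regime $k$ placed at $E$. Let $\Omega_k(E)$ be its mass placed at or below $E$, and $m_k$ its total placed mass. The goal is to bound $\sum_km_k$.

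Suppose that $E$ has level $i\ge1$ and $\Omega_k(E)>0$. Then $k$ is not heavy at the parent $E^\uparrow$. The contributing leaves are disjoint, and their cells lie in $D^{j-i+1}E^\uparrow$ by Lemma~\ref{lem:scaf}(i) and \eqref{eq:dil}. Hence $\Omega_k(E)\le D^{p(j-i+1)}\theta_{i-1}$. At the root, $\Omega_k\le\nu_k(Q)\le\theta_0$. For every node of level $i\le j$, therefore,
\begin{equation}\label{eq:Omega}
\Omega_k(E)\le CD^{p(j-i)}\theta_i .
\end{equation}

\emph{Step 3: percolation.} Keep each edge of the subtree independently with probability $\alpha=2/\Lambda$, and let $\mathcal A$ be the component of the root. Write $\E'$ and $\Prob'$ for this auxiliary randomness. Then $\E'\#\mathcal A\le C\sum_{i\le j}(\alpha\Lambda)^i\le C2^j$. Put
\[
Z_k=\sum_E\omega_k(E)\,\alpha^{-\mathrm{level}(E)}\,\mathbf 1\{E\in\mathcal A\},
\]
so that $\E'Z_k=m_k$. Group pairs of nodes by their last common ancestor. By \eqref{eq:Omega},
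\[
\E'Z_k^2\le\sum_{i\le j}\alpha^{-i}\sum_{\mathrm{level}(E)=i}\Omega_k(E)^2
\le Cm_k\,\alpha^{-j}\theta_j\sum_{i\le j}\bigl(2D^p\Lambda^{-(p-r)/(p+1)}\bigr)^{j-i}
\le Cm_k\,\alpha^{-j}\theta_j .
\]
The Cauchy--Schwarz inequality gives $\Prob'(Z_k>0)\ge c\,m_k\alpha^j/\theta_j$. If $Z_k>0$, then $k$ is heavy at a node of $\mathcal A$. Summing over $k$,
\[
\frac{c\,\alpha^j}{\theta_j}\sum_km_k\le\E'X(\mathcal A)\le Y\,\E'\#\mathcal A\le CY2^j .
\]
Thus $\sum_km_k\le CY\Lambda^j\theta_j\le CY\theta(v)/v$. Since $Y$ does not depend on $\T$ and $\E Y\le C$, the claim follows. \hfill$\square$

\subsection{Optimal purity}

\begin{lemma}[boxes]\label{lem:box}
Let $A\subset[0,1]^p$ be an axis-parallel box with $r$ sides of length $h_1$ and $p-r$ sides of length $h_2$, where $\sigma/2\le h_2\le h_1\le1$. Then
\[
\Prob\{\mu_1(A)\ge c\,h_1^r\}\ge c\,h_2^{p-r}(h_2/h_1)^{r(p-r)} .
\]
\end{lemma}

\begin{proof}
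Let $(x_0,y_0)\in\R^r\times\R^{p-r}$ be the centre of $A$, and write $\bc_1=(c',c'')$ accordingly. The space $V_1$ is almost surely the graph of a linear map $\Phi:\R^r\to\R^{p-r}$, whose law has a positive continuous density. So $\|\Phi\|\le h_2/(2\sqrt r\,h_1)$ with probability at least $c(h_2/h_1)^{r(p-r)}$. Given such a $\Phi$, the event
\[
\|c'\|\le1,\qquad\|c''+\Phi(x_0-c')-y_0\|\le h_2/8
\]
has probability at least $ch_2^{p-r}$.

On these events, the part of $F_1$ above $\{\|x-x_0\|_\infty\le h_1/4\}$ lies in the concentric box of half the size. This part has $r$-volume at least $(h_1/2)^r$ and lies at bounded distance from $\bc_1$. The noiseless row therefore falls in it with probability at least $ch_1^r$. Independently, the noise has norm at most $h_2/4$ with probability at least $c$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:pur}.}
\emph{Upper bound.} The bounds $L/K$ and $1$ are trivial. Fix a unit lattice cube $Q$ and a tree with at most $L$ leaves. The leaves with $|\ell\cap Q|\le1/L$ contribute at most $L\theta(1/L)+\mathcal M(1/L)$ to $\sum_\ell\max_k\nu_k(\ell)$. For each $v=2^{-i}>1/L$ with $i\ge0$, at most $2/v$ leaves have $v/2<|\ell\cap Q|\le v$. They contribute at most $2\theta(v)/v+\mathcal M(v)$.

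The ratio $\theta(v)/v$ is a negative power of $v$. By Proposition~\ref{prop:large}, the sum of all these bounds has expectation at most
\[
CL\,\theta(1/L)=C(K\rho_QL^{p-r})^{1/(p+1)} .
\]
Now use $\max_k\mu_k(\ell)\le\sum_Q\max_k\mu_k(\ell\cap Q)$, sum over $Q$ and divide by $K$.

\emph{Lower bound.} It suffices to treat real $L$ with $1\le L\le K^{p/(p-r)}$. Define $h_1$ and $h_2$ by
\[
h_1^r=\min\{1,(K/L^{r+1})^{1/(p+1)}\},\qquad h_1^rh_2^{p-r}=1/L .
\]
Then $K^{-1/(p-r)}\le h_2\le h_1\le1$, and
\[
h_2^{p-r}(h_2/h_1)^{r(p-r)}=L^{-(r+1)}h_1^{-r(p+1)}\ge1/K .
\]
The unit cube holds a grid of $\lfloor1/h_1\rfloor^r\lfloor1/h_2\rfloor^{p-r}$ such boxes, a number between $2^{-p}L$ and $L$. Extending the outermost boxes to infinity gives a tree with this many leaves. By Lemma~\ref{lem:box} and independence, each box receives mass at least $ch_1^r$ from some regime with probability at least $c$. Hence $\E\Pur\ge cLh_1^r/K=c\,\phi(K,L)$.

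\emph{Purity tending to one.} Cover $[-R,R]^p$ by a grid of mesh $h=2R/\lfloor L^{1/p}\rfloor$, and extend its outermost cubes to infinity. Label each cube by the flat nearest to its centre. A row $\bx\in[-R,R]^p$ of regime $k$ is mislabelled only if another flat passes within $\dist(\bx,F_k)+\sqrt p\,h$ of $\bx$. By \eqref{eq:near}, the expected error is at most $CK(\sigma+h)^{p-r}+1-\bar\mu([-R,R]^p)$. The first term tends to zero for fixed $R$, and the remainder is small for large $R$. \hfill$\square$

\subsection{Optimal adjusted Rand index}

Assume $p>2r$ and put $\kappa=r^2/(2p(p-r))$. Fix $0<\epsilon\le\kappa/4$ so small that $\chi=1-(2+2\epsilon)r/p$ is positive. The next two lemmas concern cubes with $\rho\ge K^{-1/2}$, for which $K^{1/2}\le N\le K$.

Let $u(v)=Nv^{1-r/p}$, so that $\theta(v)=v^{r/p}u(v)^{1/(p+1)}$. Then
\begin{equation}\label{eq:u}
\frac{\theta(v)}K=\rho v\,u(v)^{-p/(p+1)},\qquad
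\frac{\theta(v)^2}K=\rho v^{1+r/p}\,u(v)^{-(p-1)/(p+1)} .
\end{equation}
Define $v_*$ by $u(v_*)=N^\kappa$. Since $\frac r{p-r}-\frac rp=2\kappa$ and $\frac r{p-r}+\frac1{p+1}\le1$,
\begin{equation}\label{eq:vstar}
K^{-2}\le v_*\le1,\qquad\theta(v_*)\le N^{-r/p-\kappa}.
\end{equation}

\begin{lemma}[large convex sets]\label{lem:dev}
Fix $0<\delta<1$. Let $\rho\ge K^{-1/2}$, and let $K$ be large in terms of $\delta$, $(p,r,s)$ and the side of $Q$. With probability at least $1-K^{-2}$, every convex $A\subset Q$ of volume $v\ge v_*$ satisfies
\begin{align}
\frac1K\sum_k\min\{\nu_k(A),2\theta(v)\}^2&\le\E\nu_1(A)^2+\delta\rho v^{1+r/p},\label{eq:devW}\\
\hat\mu(A)&\ge\max\{\bar\mu(A)-\delta\rho v,\ c\rho^{1+\epsilon}v\},\label{eq:devH}
\end{align}
where $c$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. We first find polytopes $A^-\subset A\subset A^+$ with $|A^+\setminus A^-|\le\eta v$, each having at most $C_\eta$ vertices, all in $K^{-3}\mathbb Z^p$.

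Use coordinates in which John's ellipsoid of $A$ is the unit ball. In the original coordinates its semi-axes are at least $cv\ge cK^{-2}$. Rounding to the lattice therefore moves a point by at most $C/K$ in the new coordinates, which is at most a given $\eta'>0$ for large $K$. Take an $\eta'$-net of $tA$, round it and form the convex hull. Comparing support functions shows that the hull lies between $(t-2\eta')A$ and $(t+2\eta')A$. The choices $t=1\pm2\eta'$, with $\eta'$ small, give $A^\pm$. As $A$ varies, these polytopes belong to a deterministic family of size at most $K^{C_\eta}$.

For independent, identically distributed $X_k\in[0,B]$, Bernstein's inequality gives
\[
\Bigl|\sum_kX_k-K\E X_1\Bigr|\le\eta K\E X_1+CBx/\eta
\]
with probability at least $1-2e^{-x}$. Apply this to $X_k=\min\{\nu_k(\Pi),2\theta(|\Pi|)\}^m$, for $m=1,2$ and every polytope $\Pi$ of the family, with $x$ a large multiple of $\log K$. By Lemma~\ref{lem:mom}, truncating $\nu_1(A^-)$ at $t=2\theta(|A^-|)$ lowers its mean by at most $\E\nu_1(A^-)^{p+1}/t^p\le C\theta(v)/K$. So, with probability at least $1-K^{-2}$, for all $A$,
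\begin{align*}
\frac1K\sum_k\min\{\nu_k(A),2\theta(v)\}^2&\le(1+\eta)\E\nu_1(A^+)^2+C_\eta\,\theta(v)^2\log K/K,\\
\hat\mu(A)&\ge(1-\eta)\bar\mu(A^-)-C_\eta\,\theta(v)\log K/K .
\end{align*}
Here $u(v)\ge K^{\kappa/2}$, $p\ge3$ and $\rho^\epsilon\ge K^{-\kappa/8}$. By \eqref{eq:u}, the two logarithmic terms are $o(\rho v^{1+r/p})$ and $o(\rho^{1+\epsilon}v)$, respectively. Finally, Lemma~\ref{lem:mom} gives $\bar\mu(A^-)\ge c\rho^{1+\epsilon}v$ and $\bar\mu(A\setminus A^-)\le C\eta\rho v$. It also gives
\[
\E\nu_1(A^+)^2-\E\nu_1(A)^2\le2\bigl(\E\nu_1(A^+\setminus A)^2\,\E\nu_1(A^+)^2\bigr)^{1/2}\le C\sqrt\eta\,\rho v^{1+r/p}.
\]
Choosing $\eta$ small in terms of $\delta$ completes the proof.
\end{proof}

For a Borel set $S$, put $W_S=K^{-1}\sum_{k,\ell}\mu_k(\ell\cap S)^2$. Then $W_S\le\hat\mu(S)$, and $\sqrt{W_S}$ is subadditive in $S$ by Minkowski's inequality. Call a leaf \emph{large} in $Q$ if $|\ell\cap Q|\ge v_*$.

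\begin{lemma}[one cube]\label{lem:cube}
Under the assumptions of Lemma~\ref{lem:dev}, there is a random variable $\xi_Q\ge0$ with $\E\xi_Q\le C\rho^{1/2}K^{-r/p-\kappa/2}$ such that every tree satisfies
\begin{align}
W_Q&\le\sum_{\ell\text{ large}}\E\nu_1(\ell)^2+C\delta\rho^\chi H^{r/p}+\xi_Q,\label{eq:cube1}\\
W_Q&\le C\rho^\chi H^{r/p}+\xi_Q.\label{eq:cube2}
\end{align}
Here $\E\nu_1(\ell)^2$ is computed with the set $\ell$ held fixed. Moreover, $\xi_Q\ge1$ whenever the event of Lemma~\ref{lem:dev} fails.
\end{lemma}

\begin{proof}
Call a piece \emph{oversized} if $\nu_k(\ell)>2\theta(\max\{|\ell\cap Q|,v_*\})$. Such a piece lies in $(t,2t]$ for some $t=2^i\theta(v_*)<1$ with $i\ge1$. Then $|\ell\cap Q|\le v_t$, where $v_t=\theta^{-1}(t)\le1$, so the piece is counted in $\mathcal M(v_t)$. The oversized pieces thus contribute at most $K^{-1}\sum_t2t\,\mathcal M(v_t)$ to $W_Q$.

There are $O(\log K)$ values of $t$. The ratio $t^2/v_t=N^{1/(r+1)}t^{2-(p+1)/(r+1)}$ is nonincreasing in $t$, because $p\ge2r+1$. By Proposition~\ref{prop:large} and \eqref{eq:u}, the last bound has expectation at most
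\[
C\log K\,\frac{\theta(v_*)^2}{Kv_*}=C\log K\ \rho\,\theta(v_*)\,N^{-\kappa p/(p+1)}\le C\rho\,\theta(v_*).
\]
The other pieces in leaves that are not large contribute at most $2\theta(v_*)\hat\mu(Q)$. This also has expectation at most $C\rho\,\theta(v_*)$.

Let $\xi_Q$ be the sum of these two bounds and of the indicator that the event of Lemma~\ref{lem:dev} fails. It does not depend on the tree. Its mean is as stated, by \eqref{eq:vstar} and $\rho^{1-r/p}\le\rho^{1/2}$. If the event fails, both claims are trivial, since $W_Q\le1$.

Otherwise, \eqref{eq:devW} bounds the remaining pieces, which lie in large leaves and are not oversized. The volumes $v_\ell=|\ell\cap Q|$ sum to at most $|Q|$. H\"older's inequality and \eqref{eq:devH} give
\[
\rho\sum_{\ell\text{ large}}v_\ell^{1+r/p}\le C\rho\Bigl(\sum_{\ell\text{ large}}v_\ell^2\Bigr)^{r/p}\le C\rho\,(H/\rho^{2+2\epsilon})^{r/p}=C\rho^\chi H^{r/p}.
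\]
This proves \eqref{eq:cube1}. Since $\E\nu_1(\ell)^2\le C\rho v_\ell^{1+r/p}$ by Lemma~\ref{lem:mom}, it also proves \eqref{eq:cube2}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:ari}.}
As $\ARI\le1$, it suffices to consider large $K$. All estimates below are uniform in $\sigma$. We use repeatedly that
\begin{equation}\label{eq:basic}
\frac{2W}{1+KH}-\frac2{K-2}\le\ARI\le\frac{2}{1-2/K}\cdot\frac{W}{1+KH},\qquad\frac{H^{r/p}}{1+KH}\le K^{-r/p}.
\end{equation}

\emph{Step 1: the upper bound.} Let $U$ be the union of the unit lattice cubes with $\rho_Q<K^{-1/2}$. For every $\eta\in(0,1)$,
\[
\E\hat\mu(U)\le CK^{-(1-\eta)/2}\sum_Q\rho_Q^\eta .
\]
Since $r/p<1/2$, this is $o(K^{-r/p})$ for small $\eta$. Apply \eqref{eq:cube2}, with $\delta=1/2$, to all other unit lattice cubes, and put
\[
\zeta=\sqrt{\hat\mu(U)}+\sum_{Q:\,\rho_Q\ge K^{-1/2}}\sqrt{\xi_Q}.
\]
Minkowski's inequality and $\sum_Q\rho_Q^{1/4}\le C$ give $\E\zeta^2=o(K^{-r/p})$.

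For an integer $R\ge0$, let $Q_R=[-R,R]^p$. By subadditivity, every tree satisfies
\begin{equation}\label{eq:out}
W_{\R^p\setminus Q_R}\le\lambda_RH^{r/p}+2\zeta^2,\qquad\lambda_R=C\Bigl(\sum_{Q\not\subset Q_R}\rho_Q^{\chi/2}\Bigr)^2 .
\end{equation}
Here $\lambda_0\le C$, and $\lambda_R\to0$ as $R\to\infty$. Taking $R=0$ and using \eqref{eq:basic} gives $\Opt_K\le CK^{-r/p}$.

\emph{Step 2: fixed trees.} For a tree held fixed, define
\[
\bar W=\sum_\ell\E\mu_1(\ell)^2,\qquad\bar H=\sum_\ell\bar\mu(\ell)^2,\qquad\psi(\T)=\frac{\bar W}{1+K\bar H}.
\]
Let $\psi_K=\sup_\T\psi(\T)$, a deterministic number in $[0,1]$.

Put $W_1=\sum_\ell\mu_1(\ell)^2$ and $y=K^{-1}\sum_\ell(\sum_{k\ge2}\mu_k(\ell))^2$. These are independent, with $\E W_1=\bar W$ and $\E y\le\bar W+K\bar H$. Since $\sqrt{KH}\le K^{-1/2}+\sqrt y$, we have $1+KH\le(1+2K^{-1/2})(1+y)$. Symmetry and Jensen's inequality give
\begin{equation}\label{eq:fixed}
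\E\frac W{1+KH}=\E\frac{W_1}{1+KH}\ge\frac1{1+2K^{-1/2}}\cdot\frac{\psi(\T)}{1+\psi(\T)} .
\end{equation}
Combine this with \eqref{eq:basic} and $\Blind_K\le\Opt_K\le CK^{-r/p}$. It follows that
\begin{equation}\label{eq:psi}
\psi_K\le CK^{-r/p},\qquad2\psi_K\le\Blind_K+o(K^{-r/p}).
\end{equation}

\emph{Step 3: fitted trees do no better.} Fix an integer $R\ge1$ and then a small $\delta$. Apply Lemmas~\ref{lem:dev} and~\ref{lem:cube} to the single cube $Q_R$, for which $\rho=1$. Constants $C_R$ may depend on $R$ but not on $\delta$. Suppose that the event of Lemma~\ref{lem:dev} holds, and let $\T$ be any tree. By \eqref{eq:devH} and Lemma~\ref{lem:mom}, its large leaves satisfy
\[
\hat\mu(\ell\cap Q_R)\ge(1-C_R\delta)\,\bar\mu(\ell\cap Q_R).
\]

Form a tree $\T'$ as follows. First refine $\T$ by the facets of $Q_R$. Keep the sets $\ell\cap Q_R$ for large $\ell$. Cut every other resulting leaf by parallel hyperplanes into parts of $\bar\mu$-mass at most $K^{-2}$. Then $\bar H(\T')\le(1+C_R\delta)H(\T)+K^{-2}$. Therefore
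\[
\sum_{\ell\text{ large}}\E\mu_1(\ell\cap Q_R)^2\le\bar W(\T')\le\psi_K\,(1+C_R\delta+1/K)\,\bigl(1+KH(\T)\bigr).
\]
By \eqref{eq:cube1}, \eqref{eq:basic} and \eqref{eq:psi},
\[
\sup_\T\frac{W_{Q_R}}{1+KH}\le\psi_K+(C_R\delta+C/K)K^{-r/p}+\xi_{Q_R}.
\]
This also holds when the event fails, because $\xi_{Q_R}\ge1$ there.

For $0<\eta<1$, subadditivity gives $W\le(1+\eta)W_{Q_R}+(1+1/\eta)W_{\R^p\setminus Q_R}$. Together with \eqref{eq:basic}, \eqref{eq:out} and \eqref{eq:psi}, this yields
\[
\limsup_{K\to\infty}K^{r/p}(\Opt_K-2\psi_K)\le C\eta+C_R\delta+C\lambda_R/\eta .
\]
Let $\delta\to0$, then $R\to\infty$, and then $\eta\to0$. By \eqref{eq:psi}, $0\le\Opt_K-\Blind_K\le o(K^{-r/p})$.

\emph{Step 4: the grid.} Let $\sigma\le K^{-1/p}$ and $h=1/\lceil K^{1/p}\rceil$, so that $h\ge\sigma/2$. Isolate $[0,1]^p$ by $2p$ cuts and divide it into cubes of side $h$. Cut each of the $2p$ outer regions by axis-parallel hyperplanes into at most $K$ parts of $\bar\mu$-mass at most $1/K$. This tree has $O(K)$ leaves, and $\bar H\le\max_\ell\bar\mu(\ell)\le C/K$.

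Lemma~\ref{lem:box} with $h_1=h_2=h$ gives $\bar W\ge c\,h^{-p}h^{p-r}h^{2r}=ch^r$. Hence $\psi(\T)\ge cK^{-r/p}$. By \eqref{eq:fixed} and \eqref{eq:basic}, $\E\ARI(\T)\ge cK^{-r/p}$ for large $K$. \hfill$\square$

% =====================================================================
\end{document}
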